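# Kernel Proxy Estimators Need the Bridge They Do Not Estimate

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel methods for Proxy Causal Learning (PCL) recover a dose-response curve by fitting a treatment bridge function, an outcome bridge function, or both. Their guarantees assume that the fitted bridge lies in the reproducing kernel Hilbert space (RKHS). We ask what they converge to when it does not. We show that the bias of the treatment bridge estimator vanishes for every universal kernel if and only if a square integrable *outcome* bridge exists, and vice versa. For the doubly robust combination, the corresponding condition is that the inverse problem be well posed, so it can diverge while both of its ingredients converge. Failures also occur with Gaussian kernels. In a randomized trial, a valid outcome proxy can drive the treatment bridge estimator to an entirely wrong curve. In a Gaussian model we compute the exact exponent of the bias, and find that improving the treatment proxy can destroy consistency.

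## 1 INTRODUCTION

Proxy causal learning estimates the effect of a treatment $A$ on an outcome $Y$ when a confounder $U$ is hidden, using a treatment proxy $Z$ and an outcome proxy $W$ (Miao et al., 2018). The effect can be written in terms of an outcome bridge $h_0(W,A)$ or a treatment bridge $\varphi_0(Z,A)$, each of which solves an integral equation. Bozkurt et al. (2025a) gave a kernel estimator of the treatment bridge that avoids density ratio estimation. They proved consistency under the assumption that $\varphi_0$ belongs to the RKHS.

This assumption is restrictive. Every treatment bridge satisfies $\mathbb E[\varphi_0(Z,a)\mid A=a]=1$, whereas every function in a Gaussian RKHS vanishes at infinity. With Gaussian kernels, the assumption therefore fails whenever the treatment has unbounded support, as in that paper's first experiment. In ordinary regression this would be harmless, because a universal kernel learns any square integrable target.

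*Does a universal kernel also suffice in PCL, and if not, what decides consistency?* Our contributions are the following:

- We give necessary and sufficient conditions for the treatment bridge, outcome bridge and doubly robust estimators to be consistent with every universal kernel. Each single estimator needs the bridge that it does not fit.
- For a fixed kernel and finitely many treatments, we show that the RKHS assumption is necessary for any guarantee that covers all valid outcome proxies.
- For Gaussian kernels and a Gaussian model with continuous treatment, we determine the exact bias exponent and an explicit divergence threshold.
- We transfer the results for the treatment bridge to the three-stage algorithm, with no well-specification assumption at any stage.

Section (2) discusses earlier work. Sections (3) and (4) give the setting and the estimators, Section (5) states the results, and Section (6) works out two examples. Proofs are in the supplementary material (S.M.).

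## 2 RELATED WORK

Treatment bridges were introduced by Cui et al. (2024) and Deaner (2023). The kernel estimators studied here are due to Mastouri et al. (2021) for the outcome bridge, Bozkurt et al. (2025a) for the treatment bridge, and Bozkurt et al. (2025b) for their combination. All three analyses place the fitted bridges in the RKHS, as do Meunier et al. (2024) for instrumental regression. Baquet and Van Bever (2026) allow a solution outside the RKHS, under a source condition and a two-sided link between the kernel and the conditional expectation operator. We assume neither.

The error of one bridge estimator is bounded by its projected residual times the norm of the other bridge. This idea appears in Deaner (2023) and Kallus et al. (2021), and our sufficiency proofs rest on it. Our main contribution is the converse. Severini and Tripathi (2012) showed that a range condition of this type is necessary for root-$n$ estimation; here it governs consistency itself. Bozkurt et al. (2026) control the doubly robust remainder when the complementary bridge errors stay bounded. We show that a condition of this kind cannot simply be dropped for kernel estimators.

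Seidman (1980) showed by example that least-squares projection can diverge in an ill-posed problem; see also Kindermann (2015). Our constructions develop this phenomenon. They apply to every distribution violating the relevant condition, and they act on the causal estimand. The Gaussian analysis uses the known eigenfunctions of the Gaussian kernel (Zhu et al., 1998) and the Mellin method for harmonic sums (Flajolet et al., 1995).

## 3 PROBLEM SETTING

The variables $U,Z,W,A$ take values in closed subsets $\mathcal U,\mathcal Z,\mathcal W,\mathcal A$ of Euclidean spaces, and $\mathbb E Y^2<\infty$. We write $L_2(Z,A)$ for the square integrable functions of $(Z,A)$, and similarly for other variables.

**Assumption 3.1.**

1. $Y\perp Z\mid U,A$ and $W\perp(Z,A)\mid U$.
2. For $\ell\in L_2(U,A)$, each of $\mathbb E[\ell\mid W,A]=0$ and $\mathbb E[\ell\mid Z,A]=0$ implies $\ell=0$.
3. The density $\rho=d(P_U\otimes P_A)/dP_{U,A}$ exists and $\mathbb E\rho^2<\infty$.

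Put $m=\mathbb E[Y\mid U,A]$. The dose-response is $f_{\rm ATE}(a)=\mathbb E[m(U,a)]=\mathbb E[m\rho\mid A=a]$. Define
$$y=\mathbb E[Y\mid Z,A],\qquad r=\mathbb E[\rho\mid W,A]=\frac{d(P_W\otimes P_A)}{dP_{W,A}},$$
and let $T:L_2(Z,A)\to L_2(W,A)$ be given by $T\varphi=\mathbb E[\varphi\mid W,A]$. Its adjoint is $T^*h=\mathbb E[h\mid Z,A]$.

**Definition 3.2.** A *treatment bridge* is a solution $\varphi_0\in L_2(Z,A)$ of $T\varphi_0=r$. An *outcome bridge* is a solution $h_0\in L_2(W,A)$ of $T^*h_0=y$.

We do not assume that either exists. A bounded continuous kernel is *universal* if its RKHS is a dense subspace of $C_0$, the continuous functions vanishing at infinity.

## 4 METHODS

Let $\mathcal H$ and $\mathcal H'$ be RKHSs on $\mathcal Z\times\mathcal A$ and $\mathcal W\times\mathcal A$. With unlimited data and ridge parameter $\lambda>0$, the fitted bridges are
$$\varphi_\lambda=\arg\min_{\varphi\in\mathcal H}\ \|T\varphi\|_2^2-2\,\mathbb E_W\mathbb E_A[T\varphi]+\lambda\|\varphi\|_{\mathcal H}^2,$$
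$$h_\lambda=\arg\min_{h\in\mathcal H'}\ \|T^*h-y\|_2^2+\lambda\|h\|^2_{\mathcal H'}.$$
Here $\mathbb E_W\mathbb E_A$ integrates against $P_W\otimes P_A$, so the first loss equals $\|T\varphi-r\|_2^2+\lambda\|\varphi\|_{\mathcal H}^2$ up to a constant. The three *regularization paths* are
$$f^{\rm tr}_\lambda=\mathbb E[y\varphi_\lambda\mid A],\qquad f^{\rm out}_\lambda=\mathbb E[rh_\lambda\mid A],\qquad f^{\rm dr}_\lambda=f^{\rm tr}_\lambda+f^{\rm out}_\lambda-\mathbb E[\varphi_\lambda h_\lambda\mid A].$$
We call a path *consistent* if it tends to $f_{\rm ATE}$ in $L_1(A)$ as $\lambda\to0$.

**The three-stage algorithm.** Take a product kernel $k_{\mathcal Z}k_{\mathcal A}$ with feature maps $\phi_{\mathcal Z},\phi_{\mathcal A}$, and set
$$\mu=\mathbb E[\phi_{\mathcal Z}(Z)\mid W,A],\qquad \Phi=\mu\otimes\phi_{\mathcal A}(A),\qquad\Psi=\mathbb E[Y\phi_{\mathcal Z}(Z)\mid A].$$
With $\Sigma=\mathbb E[\Phi\otimes\Phi]$ and $\bar\Phi=\mathbb E_W\mathbb E_A[\Phi]$, we have
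$$f^{\rm tr}_\lambda(a)=\big\langle(\Sigma+\lambda)^{-1}\bar\Phi,\ \Psi(a)\otimes\phi_{\mathcal A}(a)\big\rangle.\tag{1}$$

The estimator $\hat f_\lambda$ of Bozkurt et al. (2025a) is the plug-in version of (1). It fits $\mu$ by ridge regression with kernel $k_{\mathcal W}k_{\mathcal A}$ and parameter $\lambda_1$. On an independent sample, it estimates $\Sigma$ by an average and $\bar\Phi$ by an average over distinct pairs. Finally, it fits $\Psi$ by ridge regression with kernel $k_{\mathcal A}$ and parameter $\lambda_3$. We use $n$ observations in each stage.

## 5 CONSISTENCY

### 5.1 Arbitrary Universal Kernels

**Theorem 5.1.** Let Assumption (3.1) hold, and suppose that $\mathbb E[y^2\mid A]>0$ almost surely.

1. $f^{\rm tr}_\lambda$ is consistent for every universal kernel if and only if an **outcome** bridge exists.
2. $f^{\rm out}_\lambda$ is consistent for every universal kernel if and only if a **treatment** bridge exists.
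3. $f^{\rm dr}_\lambda$ is consistent for every pair of universal kernels if and only if $T$ has **closed range**. Otherwise some pair makes it unbounded in $L_1(A)$.
4. Suppose that $y\mathbf 1_D(A)\notin\operatorname{ran}T^*$ whenever $P(A\in D)>0$. For every $b\in L_1(A)$ and $\varepsilon>0$, there is a universal kernel for which $f^{\rm tr}_\lambda\to b$ in $L_1(A)$. Moreover, the whole path stays within $\varepsilon$ of the segment from $0$ to $b$.

If $\mathcal A$ is finite, statements 1–3 remain true when the kernels are restricted to products with $k_{\mathcal A}(a,a')=\mathbf 1[a=a']$.

The theorem is proved in S.M. (Sec. 8). The condition on $y$ only excludes trivial outcomes, and the "if" statements do not use it. Statement 4 applies even when a bounded treatment bridge exists and identifies the dose-response.

**Comparison of the two bridges.** Bozkurt et al. (2025a) observed that their method does better when $W$ is the more informative proxy, and worse when $Z$ is. Statements 1 and 2 establish an asymmetry in the same direction, even when both completeness conditions hold.

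**Double robustness.** Suppose that both bridges exist and that $T$ is compact of infinite rank at each dose. Both single paths are then consistent for all universal kernels. The range of $T$ is not closed, so some kernels make their doubly robust combination diverge.

### 5.2 A Fixed Kernel

We now fix the kernel and vary the outcome proxy. Call $W$ *valid* if Assumption (3.1) holds with it.

**Theorem 5.2.** Let $\mathcal A$ be finite, let $k_{\mathcal A}(a,a')=\mathbf 1[a=a']$, and let $k_{\mathcal Z}$ be universal. Fix a law of $(U,Z,A,Y)$ satisfying the parts of Assumption (3.1) that do not involve $W$. Fix a treatment $a$ of positive probability for which $m(U,a)$ is not almost surely constant given $A=a$.

1. If some $\varphi\in\mathcal H_{\mathcal Z}$ satisfies $\mathbb E[\varphi(Z)\mid U,A=a]=\rho(U,a)$, then $f^{\rm tr}_\lambda(a)\to f_{\rm ATE}(a)$ for every valid $W$.
2. Otherwise, for every $t\in\mathbb R$, there is a valid $W\in[0,1]$ with $\frac12\le p(w\mid u)\le\frac32$ such that $f^{\rm tr}_\lambda(a)\to t$.

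The failure extends to continuous treatments and requires no confounding.

**Corollary 5.3 (A randomized trial).** Let $U$, $Z-U$ and $A$ be independent standard normal variables, and fix Gaussian kernels $k_{\mathcal Z},k_{\mathcal A}$. There is a valid $W$ such that, for every $b\in L_2(A)$, the outcome $Y=b(A)U$ gives $f^{\rm tr}_\lambda\to b$ in $L_1(A)$. Here $f_{\rm ATE}=0$ and $\varphi_0=1$ is a treatment bridge.

Both results are proved in S.M. (Sec. 9).

### 5.3 Gaussian Kernels in a Gaussian Model

Divergence also occurs when neither the kernel nor the proxy is specially constructed. Let $(U,A,Z,W)$ be jointly Gaussian with standard normal marginals. Let $A,Z,W$ be independent given $U$, with respective correlations $\alpha,\zeta,\gamma\in(0,1)$ with $U$. The outcome is binary, with
$$P(Y=1\mid U,A,Z,W)=e^{-\eta U^2/2},\qquad\eta\ge0.$$
The kernels are Gaussian with length scales $l_Z,l_A$. The path is defined by (1), so this subsection does not need $\mathbb E\rho^2<\infty$.

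Define the scalars
$$v=1-\alpha^2,\quad d=\frac\alpha v,\quad \tau=\frac{\gamma v}{\sqrt{1-\alpha^2\gamma^2}},\quad\delta=\frac{\eta v^2}{1+\eta v},\quad\nu=1-\frac\delta{\tau^2},\quad\chi=\frac{\zeta^2}{l_Z^2+2-2\zeta^2(\alpha^2+\tau^2)},$$
and the matrices
$$\Gamma=\begin{pmatrix}\chi\alpha^2+l_A^{-2}&\chi\alpha\tau\\ \chi\alpha\tau&\chi\tau^2\end{pmatrix},\qquad C=\begin{pmatrix}1&-\tau d\\-\tau d&1+2\tau^2d^2\end{pmatrix}.$$
Let $J\succ0$ solve $J+J^2=\Gamma$, and put $\Omega=I+2J$ and $Q=J(I+J)^{-1}$. For $s\in\mathbb C$, set
$$B_s=\Omega^{-1}+Q^s\big[(C^{-1}+J)^{-1}-\Omega^{-1}\big]Q^s,$$
$$\Delta(s)=(1-\nu-\nu J_{22})\det B_s+\nu(B_s)_{11},\qquad s^*=\sup\{\operatorname{Re}s:\Delta(s)=0\}.$$

**Theorem 5.4.** For every $a\in\mathbb R$,
$$s^*\le\limsup_{\lambda\to0}\frac{\log|f^{\rm tr}_\lambda(a)-f_{\rm ATE}(a)|}{\log(1/\lambda)}\le\max(s^*,-1).$$
If $s^*<0$, the path converges locally uniformly to $f_{\rm ATE}$. If $s^*>0$, it is unbounded at every dose and in $L_1(A)$.

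The exponent is thus exact until ridge regression saturates at order $\lambda$. For a weak outcome proxy, its sign has a closed form.

**Corollary 5.5.** Let $\chi_0=\zeta^2/(l_Z^2+2-2\alpha^2\zeta^2)$, let $j>0$ solve $j+j^2=\alpha^2\chi_0+l_A^{-2}$, and put
$$\Theta=\delta\Big(3d^2+\frac{4\alpha d\chi_0}{j}+2\chi_0\Big).$$
For all sufficiently small $\gamma$, we have $s^*<0$ if $\Theta<1$, and $s^*>0$ if $\Theta>1$.

The proofs are in S.M. (Sec. 10).

### 5.4 Finite Samples

**Proposition 5.6.** Let Assumption (3.1) hold, let $k_{\mathcal Z},k_{\mathcal W},k_{\mathcal A}$ be universal, and set $\lambda_1=\lambda_3=n^{-1/4}$. There are random variables $\varepsilon_n\to0$ in probability such that
$$\|\hat f_\lambda-f^{\rm tr}_\lambda\|_{L_1(A)}\le\varepsilon_n\lambda^{-2}\qquad\text{for all }\lambda\in(0,1].$$
If $\mu$ and $\Psi$ lie in their vector-valued RKHSs, then $\varepsilon_n=O_p(n^{-1/8})$.

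The proof is in S.M. (Sec. 11). Choose deterministic $\underline\lambda_n\to0$ with $\varepsilon_n/\underline\lambda_n^2\to0$ in probability. For any possibly data-dependent $\lambda_n\to0$ with $\lambda_n\ge\underline\lambda_n$, the algorithm inherits the limit of its path. It is therefore consistent when an outcome bridge exists, and it converges to the wrong curve in Corollary (5.3).

## 6 EXAMPLES

**The low-dimensional benchmark.** In the first experiment of Bozkurt et al. (2025a), $U=(U_1,U_2)$ with $U_1\in[-1,2]$, and $A=U_1+\mathcal N(0,1)$. Each proxy observes one coordinate of $U$ with standard normal noise and the other with uniform noise on $[-1,1]$. The regression function is $m=3\cos(0.6U_1+0.6U_2+0.4+1.5A)$.

The noise characteristic functions are nonzero on a dense set, which gives completeness. Jensen's inequality gives $\mathbb E\rho^2\le e^9$. The function
$$h_0=\frac{1.8\,e^{0.18}}{\sin0.6}\cos(0.6W_1+0.6W_2+0.4+1.5A)$$
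is an outcome bridge. Theorem (5.1) and Proposition (5.6) therefore give consistency for all fixed Gaussian length scales, although no treatment bridge lies in the RKHS.

**A better proxy can hurt.** In Section (5.3), take $\alpha=0.4$ and $\eta=4$. Use the population median heuristic, $l_Z^2=l_A^2\approx0.455$. Then
$$\Theta\approx0.94\quad\text{at }\zeta=0.8,\qquad\Theta\approx1.17\quad\text{at }\zeta=0.95.$$
For a weak outcome proxy, improving the treatment proxy thus turns convergence into divergence.

A treatment bridge exists in both cases. Put $t=d\sqrt{1-\alpha^2\zeta^2}/\zeta$. Reweighting the standardized residual of $Z$ given $A=a$ from $\mathcal N(0,1)$ to $\mathcal N(-ta,1+t^2)$ makes $U$ standard normal, so the weight solves the bridge equation. It is square integrable when $t^2<1/3$, which holds for both values of $\zeta$.

## 7 CONCLUSION

For a single kernel bridge estimator, consistency across universal kernels is decided by the existence of the other bridge. For the doubly robust combination, it is decided by well-posedness.

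Two limits of these results should be noted. For continuous treatments, the kernels constructed in Theorem (5.1) need not be products; failures of product kernels are supplied by Corollaries (5.3) and (5.5). Also, the finite-sample transfer covers the treatment bridge algorithm with slowly decreasing $\lambda$, and makes no claim about faster schedules.

---

# Supplementary Materials

Section (8) treats arbitrary universal kernels and Section (9) a fixed kernel. Section (10) analyzes the Gaussian model, and Section (11) the finite-sample algorithm.

## 8 PROOFS FOR ARBITRARY UNIVERSAL KERNELS

### 8.1 Sufficiency

**Lemma 8.1.** Under Assumption (3.1):

1. $r\in\overline{\operatorname{ran}T}$ and $y\in\overline{\operatorname{ran}T^*}$.
2. Any bridges satisfy $\mathbb E[y\varphi_0\mid A]=f_{\rm ATE}$ and $\mathbb E[rh_0\mid A]=f_{\rm ATE}$.
3. For universal kernels, $T\varphi_\lambda\to r$ and $T^*h_\lambda\to y$ in $L_2$.

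*Proof.* Conditional independence gives $T\varphi=\mathbb E[\mathbb E[\varphi\mid U,A]\mid W,A]$, the analogous formula for $T^*$, and $y=\mathbb E[m\mid Z,A]$. If $T\varphi=0$, completeness gives $\mathbb E[\varphi\mid U,A]=0$, so $\mathbb E[y\varphi]=\mathbb E[m\varphi]=0$. Likewise $T^*h=0$ implies $\mathbb E[rh]=\mathbb E[\rho h]=0$. This proves 1.

Completeness also gives $\mathbb E[\varphi_0\mid U,A]=\rho$ and $\mathbb E[h_0\mid U,A]=m$, which proves 2.

For every $\varphi\in\mathcal H$, we have $\|T\varphi_\lambda-r\|_2^2\le\|T\varphi-r\|_2^2+\lambda\|\varphi\|_{\mathcal H}^2$. Since $\mathcal H$ is dense in $L_2$, statement 3 follows from 1. The argument for $h_\lambda$ is the same. ∎

*Proof of the "if" statements of Theorem (5.1).* If $h_0$ exists, then
$$f^{\rm tr}_\lambda-f_{\rm ATE}=\mathbb E[h_0(T\varphi_\lambda-r)\mid A].$$
Its $L_1$ norm is at most $\|h_0\|_2\|T\varphi_\lambda-r\|_2\to0$. Statement 2 is symmetric.

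If $T$ has closed range, so does $T^*$, and both bridges exist by Lemma (8.1). There is a constant $c$ and functions $\tilde\varphi_\lambda$ with $T\tilde\varphi_\lambda=T\varphi_\lambda-r$ and $\|\tilde\varphi_\lambda\|_2\le c\|T\varphi_\lambda-r\|_2$. Hence
$$f^{\rm dr}_\lambda-f_{\rm ATE}=-\mathbb E[(\varphi_\lambda-\varphi_0)(h_\lambda-h_0)\mid A]=-\mathbb E[\tilde\varphi_\lambda(T^*h_\lambda-y)\mid A],$$
which tends to zero in $L_1(A)$. ∎

### 8.2 A Selection Lemma

Let $(E,|\cdot|)$ be a separable normed space with a continuous positive semidefinite symmetric form $\langle\cdot,\cdot\rangle$ and associated seminorm $\|\cdot\|$. Call $x$ *null* if $\|x\|=0$, and suppose that $E$ is infinite dimensional modulo null vectors. Let $g\ne0$ be a linear functional that is bounded for $\|\cdot\|$. Density and continuity below refer to $|\cdot|$.

For a finite dimensional subspace $F$, let $x_F$ minimize $\|x\|^2-2g(x)$ on $F$. It is unique modulo null vectors. We use three definitions.

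- $F$ is *admissible* if $g$ does not vanish on $F^\perp$. Equivalently, $g\neq\langle x,\cdot\rangle$ for every $x\in F$. In particular, $\{0\}$ is admissible.
- A *system* is a sequence of pairwise orthogonal vectors with dense span, each null or of seminorm one.
- A continuous linear map $V$ from $E$ to a nonzero normed space is *wild* if it vanishes on null vectors and every point of the target is a limit of $Vd_i$ with $\|d_i\|\to0$.

A continuous functional that vanishes on null vectors and is unbounded for $\|\cdot\|$ is wild. The existence of a wild map forces the infinite dimension assumed above.

**Lemma 8.2.**

1. If $F$ is admissible, then $F+\mathbb Rx$ is admissible for a dense set of $x$. Let $x^\perp$ be $x$ minus its projection on $F$. Wherever $\|x^\perp\|>0$,
$$x_{F+\mathbb Rx}=x_F+g(x^\perp)\,x^\perp/\|x^\perp\|^2,\tag{2}$$
and the right side is continuous in $x$.
2. Let $F_0\subset F_1\subset\cdots$ be finite dimensional with dense union. There is a system $(e_j)$, divided into consecutive blocks, such that blocks $0,\dots,n$ span $F_n$. Every partial sum of $\sum_jg(e_j)e_j$ ending in block $n$ equals $x_{F_n}$ modulo null vectors.
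3. Let $F_0$ be admissible, $V$ wild, $b$ a point of its target and $\varepsilon>0$. There is a chain as in 2 with $\|Vx_{F_n}-b\|\le\varepsilon/n$ for all $n\ge1$.

*Proof.* For 1, write $\hat x=\langle x,\cdot\rangle$. The set $\{x:\hat x\in\hat F+\mathbb Rg\}$ is a proper subspace, so its complement is dense. For $x$ in this complement, $g\notin\hat F+\mathbb R\hat x$. Formula (2) follows by orthogonality.

For 2, write $F_n=F_{n-1}\oplus G_n$ with $G_n\perp F_{n-1}$ and $F_{-1}=\{0\}$. Choose a normalized orthogonal basis of $G_n$. If $x_{G_n}$ is not null, start this basis with a multiple of it. Then $g$ vanishes on the remaining basis vectors.

For 3, take a sequence that visits every point of a countable dense set infinitely often. By 1, we can enlarge $F_{n-1}$ to an admissible $F$ containing a vector within $1/n$ of its $n$th term. Choose $x\perp F$ with $\|x\|=1$ and $g(x)\ne0$. If $\|d_i\|\to0$ and $Vd_i\to b'$, then (2) gives
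$$Vx_{F+\mathbb R(x+d_i)}\to Vx_F+g(x)(Vx+b').$$
Choose $b'$ so that the limit is $b$. For large $i$, statement 1 lets us perturb $x+d_i$ so that the enlarged space is admissible and meets the required bound. This space is $F_n$. ∎

We also use Abel summation. Let $\epsilon_j>0$ be nonincreasing with limit zero, and put $w_j=\epsilon_j/(\epsilon_j+\lambda)$. If $\sum_j b_j$ converges with partial sums $s_j$, then
$$\sum_jw_jb_j=\sum_j(w_j-w_{j+1})s_j\ \longrightarrow\ \sum_jb_j\qquad(\lambda\to0).\tag{3}$$
For every $\lambda$, the left side is a convex combination of $0$ and the $s_j$.

### 8.3 Necessity

Take $E=C_0(\mathcal Z\times\mathcal A)$ with the supremum norm, $\|\varphi\|=\|T\varphi\|_2$ and $g(\varphi)=\mathbb E[rT\varphi]$. Lemma (8.1) shows that $g\ne0$.

Given a system, choose nonincreasing $\epsilon_j\to0$ with $\sum_j\epsilon_j|e_j|^2<\infty$. The kernel $\sum_j\epsilon_je_j\otimes e_j$ is bounded and continuous. Its RKHS consists of the uniformly convergent sums $\sum_jc_je_j$ with $\sum_jc_j^2/\epsilon_j<\infty$, and the squared norm is the least value of this last sum. The kernel is therefore universal. The ridge objective separates in the $c_j$, and gives
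$$\varphi_\lambda=\sum_jw_j\,g(e_j)e_j.\tag{4}$$

**Statements 1 and 2.** The functional $V\varphi=\mathbb E[y\varphi]$ vanishes on null vectors by Lemma (8.1). If it were bounded for $\|T\varphi\|_2$, the Riesz theorem would give $h$ with $T^*h=y$. Thus it is wild when no outcome bridge exists. By Lemma (8.2), (3) and (4), a universal kernel can make $\mathbb Ef^{\rm tr}_\lambda(A)$ converge to any real number. Exchanging $(Z,T,r,y)$ with $(W,T^*,y,r)$ proves statement 2.

**Statement 4.** Let $V\varphi=\mathbb E[y\varphi\mid A]\in L_1(A)$. This vanishes on null vectors, because $T$ commutes with multiplication by bounded functions of $A$.

Suppose that the pairs $(T\varphi,V\varphi)$ are not dense in $\overline{\operatorname{ran}T}\times L_1(A)$. By Hahn–Banach, there is a nonzero pair $(h,\psi)\in\overline{\operatorname{ran}T}\times L_\infty(A)$ with $T^*h=\psi y$. Since $T^*$ is injective on $\overline{\operatorname{ran}T}$, we have $\psi\ne0$. For small $c>0$, the set $D=\{|\psi|>c\}$ has positive probability, and $T^*(h\mathbf 1_D/\psi)=y\mathbf 1_D$. This contradicts the hypothesis.

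Hence $V$ is wild. Lemma (8.2) with $F_0=\{0\}$, together with (3) and (4), proves both claims.

**Statement 3.** Suppose that the range of $T$ is not closed. Use primes for the corresponding objects on $E'=C_0(\mathcal W\times\mathcal A)$, so that $\|h\|'=\|T^*h\|_2$ and $g'(h)=\mathbb E[yT^*h]$. We have $\mathbb Ef^{\rm dr}_\lambda(A)=\mathcal B(\varphi_\lambda,h_\lambda)$, where
$$\mathcal B(\varphi,h)=\mathbb E[y\varphi]+\mathbb E[rh]-\mathbb E[\varphi h].$$
This function is continuous and is unchanged by adding null vectors.

The form $\mathbb E[\varphi h]$ is bounded in each seminorm when the other argument is fixed. It is not jointly bounded. Otherwise, density would give $\|h\|_2\le c\|T^*h\|_2$ on $\overline{\operatorname{ran}T}$, and the range would be closed.

Let $F,F'$ be admissible. Choose unit vectors $x\perp F$ and $x'\perp F'$ with $g(x)g'(x')\ne0$. Put
$$N=\{e\in E:e\perp F,\ e\perp x,\ g(e)=0\},$$
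and define $N'$ likewise. Each is the kernel of finitely many seminorm-bounded functionals. Each is therefore the range of a seminorm-bounded projection whose complement has finite rank. By separate boundedness, $\mathbb E[ee']$ remains unbounded on the unit balls of $N$ and $N'$.

For $e,e'$ in these balls and signs $s,s'$, formula (2) gives
$$\sum_{s,s'=\pm1}ss'\,\mathcal B\big(x_{F+\mathbb R(x+se)},\,x_{F'+\mathbb R(x'+s'e')}\big)=-\frac{4g(x)g'(x')\,\mathbb E[ee']}{(1+\|e\|^2)(1+\|e'\|'^2)}.$$
Some choice thus makes $|\mathcal B|$ as large as we wish. Perturbing and adjoining dense vectors as in Lemma (8.2), we obtain chains with dense unions and $|\mathcal B(x_{F_n},x_{F'_n})|>n$.

Build both kernels with a common weight $\epsilon_n$ on block $n$. Let $\xi_n$ be the sum of $g(e_j)e_j$ over that block. Put $\theta_n=(\epsilon_{n+1}/\epsilon_n)^{1/2}$ and $\lambda_n=\epsilon_n\theta_n$. Then (4) gives
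$$\Big|\varphi_{\lambda_n}-\sum_{k\le n}\xi_k\Big|\le\theta_n\sum_{k\le n}|\xi_k|+\sum_{k>n}\theta_{k-1}|\xi_k|,$$
and likewise for $h_{\lambda_n}$. These bounds fall below any prescribed positive sequence if $\theta_n$ decreases quickly enough. By continuity we can ensure that $|\mathcal B(\varphi_{\lambda_n},h_{\lambda_n})|>n-1$.

**Finite treatments.** Here $T$ is a direct sum over treatments, and each of the three range conditions holds exactly when it holds for every treatment. With the indicator kernel, the ridge problems also separate, with $\lambda$ replaced by $\lambda/P(A=a)$. Apply the preceding constructions in $C_0(\mathcal Z)$ and $C_0(\mathcal W)$ to a treatment at which the condition fails. ∎

## 9 PROOFS FOR A FIXED KERNEL

*Proof of Theorem (5.2).* Write $\mathbb E_a$ for expectation given $A=a$, and absorb $P(A=a)$ into $\lambda$. In case 1, the ridge solution converges in $\mathcal H_{\mathcal Z}$ to the minimum norm solution of the bridge equation at $a$. The proof of Lemma (8.1) shows that this solution yields $f_{\rm ATE}(a)$.

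**Selecting a system.** In case 2, define $S:\mathcal H_{\mathcal Z}\to L_2(P_{U\mid A=a})$ by $S\varphi=\mathbb E_a[\varphi(Z)\mid U]$. Universality and completeness of $Z$ make $S^*$ injective. On $E=C_0(\mathcal U)+\mathbb R$, with the supremum norm, put
$$\langle e,e'\rangle=\langle S^*e,S^*e'\rangle_{\mathcal H_{\mathcal Z}},\qquad g(e)=\langle S^*m,S^*e\rangle_{\mathcal H_{\mathcal Z}},\qquad Ve=\mathbb E_a[\rho e].$$
The functional $V$ is wild, since boundedness would give $\rho\in\operatorname{ran}S$. The space $F_0$ of constants is admissible because $m$ is not constant. Lemma (8.2) gives a system with $e_0=1/\|1\|$ and $\sum_{j\ge0}g(e_j)Ve_j=t$.

**Constructing the proxy.** Put $\bar e_j=\mathbb E_ae_j$. Given $U$, draw $W$ independently of the other variables, with density
$$p(w\mid u)=1+\sum_{j\ge1}\sqrt{2\epsilon_j}\,\big(e_j(u)-\bar e_j\big)\cos(\pi jw),\qquad 0\le w\le1.$$
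Let $\epsilon_j$ decrease so quickly that the supremum norms of the terms sum to at most $\frac12$, and
$$\sum_{j\ge1}\epsilon_j^{1/4}\big((Ve_j)^2+|\bar e_jg(e_j)|\big)<\infty.$$
Suppose that a finite signed measure integrates $p(w\mid\cdot)$ to zero for almost every $w$. It then annihilates $1$ and every $e_j$, and so is zero. Thus $W$ is complete at every treatment, and is valid.

**Computing the path.** Given $A=a$, the proxy $W$ is uniform. Null vectors vanish almost surely under this conditional law, so we omit them. Put $c_j=\langle\varphi,S^*e_j\rangle_{\mathcal H_{\mathcal Z}}$ and $\beta=\|1\|c_0-1$. The minimizer lies in the closed span of the $S^*e_j$, where the objective is
$$\beta^2+\sum_{j\ge1}\epsilon_j(c_j-Ve_j-\bar e_j\beta)^2+\lambda\sum_{j\ge0}c_j^2.$$
At the minimizer, $c_j=w_j(Ve_j+\bar e_j\beta)$ for $j\ge1$. Compare with the candidate $\beta=0$, $c_j=w_jVe_j$. Since $w_j\le(\epsilon_j/\lambda)^{1/4}$,
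$$\beta^2\le\lambda\|1\|^{-2}+\lambda\sum_{j\ge1}w_j(Ve_j)^2=O(\lambda^{3/4}).$$
Finally, $f^{\rm tr}_\lambda(a)=\sum_jc_jg(e_j)$ equals
$$(1+\beta)g(e_0)Ve_0+\sum_{j\ge1}w_jg(e_j)Ve_j+\beta\sum_{j\ge1}w_j\bar e_jg(e_j).$$
The last term is $O(\lambda^{3/8-1/4})$. The sum of the others tends to $t$ by (3). ∎

*Proof of Corollary (5.3).* For $\varphi\in C_0(\mathbb R)$, the function $\mathbb E[\varphi(Z)\mid U=u]$ vanishes at infinity, so it cannot equal $\rho=1$. Apply Theorem (5.2) with a single treatment, outcome $U$ and $t=1$. This gives $W$ and a scalar path $\theta(\lambda)\to1$. The path is continuous and vanishes as $\lambda\to\infty$, so it is bounded.

Now adjoin the independent treatment $A$. Let $(\psi_i)$ be an orthonormal eigenbasis of $L_2(A)$ for $k_{\mathcal A}$, with eigenvalues $\nu_i>0$. For $\varphi=\sum_i\varphi_i\otimes\psi_i$, the objective is
$$\sum_i\Big(\|T\varphi_i-\mathbb E\psi_i\|_2^2+\frac{\lambda}{\nu_i}\|\varphi_i\|_{\mathcal H_{\mathcal Z}}^2\Big).$$
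Hence $f^{\rm tr}_\lambda=b\sum_i\theta(\lambda/\nu_i)(\mathbb E\psi_i)\psi_i$. The sum tends to $1$ in $L_2(A)$ by dominated convergence, and Cauchy–Schwarz gives the claim. ∎

## 10 PROOFS FOR THE GAUSSIAN MODEL

### 10.1 The Bias Exponent

*Proof of Theorem (5.4).* Fix $a$, and abbreviate $f_\lambda=f^{\rm tr}_\lambda(a)$ and $f=f_{\rm ATE}(a)$.

**Step 1: Spectral expansion.** Let $X=(W-\alpha\gamma A)/\sqrt{1-\alpha^2\gamma^2}$ and $\xi=(A,X)$. Then $\xi$ is $\mathcal N(0,I)$ under the joint law and $\mathcal N(0,C)$ under $P_W\otimes P_A$. Also
$$U\mid\xi\sim\mathcal N(\alpha A+\tau X,\ v-\tau^2).$$
A Gaussian integral shows that $\langle\Phi(\xi),\Phi(\xi')\rangle$ is proportional to $\exp(-\frac12(\xi-\xi')^\top\Gamma(\xi-\xi'))$.

Let $q_1\ge q_2$ be the eigenvalues of $Q$. Let $\mathrm{He}_k$, $k\in\mathbb N_0^2$, be the orthonormal Hermite polynomials for $\mathcal N(0,I)$ in a corresponding eigenbasis. Put
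$$e_k(\xi)=(\det\Omega)^{1/4}e^{-\xi^\top J\xi/2}\,\mathrm{He}_k(\Omega^{1/2}\xi),\qquad\sigma_k=q_1^{k_1}q_2^{k_2}.$$
The $e_k$ are orthonormal under $\mathcal N(0,I)$. Mehler's formula,
$$\sum_{i\ge0}q^i\,\mathrm{He}_i(x)\mathrm{He}_i(x')=\frac1{\sqrt{1-q^2}}\exp\frac{2qxx'-q^2(x^2+x'^2)}{2(1-q^2)},$$
gives $\langle\Phi(\xi),\Phi(\xi')\rangle=\sum_k\sigma_ke_k(\xi)e_k(\xi')$, after rescaling the kernel and $\lambda$ by a constant.

Let $\psi_k=\sigma_k^{-1}\mathbb E[e_k\Phi]$. The vectors $\sqrt{\sigma_k}\psi_k$ are orthonormal in $\mathcal H$, with $T\psi_k=e_k$ and $\Phi=\sum_k\sigma_ke_k\psi_k$. Put $r_k=\mathbb E_W\mathbb E_A[e_k]$ and $y_k=\mathbb E[Y\psi_k(Z,a)\mid A=a]$. Bessel's inequality gives $\sum_k\sigma_k|r_ky_k|<\infty$, and (1) becomes
$$f_\lambda=\sum_k\frac{\sigma_k}{\sigma_k+\lambda}r_ky_k.$$
We study this through the series $\mathcal D(s)=\sum_k\sigma_k^sr_ky_k$, which converges absolutely for $\operatorname{Re}s\ge1$.

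**Step 2: A Gaussian sum.** Completing the square gives
$$r_k=\frac{(\det\Omega)^{1/4}}{\sqrt{\det(I+JC)}}\int\mathrm{He}_k(\Omega^{1/2}\xi)\,d\mathcal N(0,B_0)(\xi).$$
By the Hermite generating function, multiplying by $\sigma_k^s$ replaces $B_0$ by $B_s$, for real $s\ge0$.

For large $s$, the matrix $B_s$ is close to $\Omega^{-1}$. The density ratio of $\mathcal N(0,B_s)$ to $\mathcal N(0,\Omega^{-1})$ is then square integrable and equals its Hermite series. Consequently
$$\sum_k\sigma_k^sr_ke_k(\xi)=\frac{\exp(\xi^\top H_s\xi/2)}{\sqrt{\det((I+JC)B_s)}},\qquad H_s=I+J-B_s^{-1}.\tag{5}$$
Both sides are continuous, so this holds for every $\xi$. At $s=0$, we have $H_0=I-C^{-1}$, and the right side is the density ratio $r$.

**Step 3: A closed form for $\mathcal D$.** Given $A=a$ and $Y=1$, the confounder is $\mathcal N(\alpha a+\tau x_a,v-\delta)$, where $x_a=-\alpha a\delta/(v\tau)$. For a function $F$ of $u$, define
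$$I_F(t)=\int F\,d\mathcal N(\alpha a+\tau x_a,\ v-\tau^2+\tau^2t).$$
Then $\mathbb E[YF(U)\mid A=a]=\pi_aI_F(\nu)$, with $\pi_a=P(Y=1\mid A=a)$. If $F$ is bounded or $F=\rho(\cdot,a)$, then $I_F$ is real analytic on a neighborhood of $[\min(\nu,0),1]$.

Suppose that $\mathbb E[F(U)\mid\xi]=c\exp(\xi^\top H\xi/2)$ on the line $\xi_1=a$. For $0<t\le1$, integrating this identity against $\mathcal N(x_a,t)$ gives, with $\bar\xi=(a,x_a)$,
$$I_F(t)=\frac{c}{\sqrt{1-tH_{22}}}\exp\frac{\bar\xi^\top H\bar\xi-ta^2\det H}{2(1-tH_{22})}.\tag{6}$$
By analyticity, (6) holds at $t=\nu$ provided $1-tH_{22}>0$ on $[\min(\nu,0),1]$.

For large real $s$, apply this to $F(u)=\mathbb E[\psi(Z,a)\mid U=u]$ with $\psi=\sum_k\sigma_k^sr_k\psi_k$. The positivity condition holds because $H_s\to-J$, while
$$0<J_{22}\le\chi\tau^2,\qquad \nu\tau^2>-(v-\tau^2),\qquad\chi(v-\tau^2)<\tfrac12.$$
Since $\det B_s\,(1-\nu(H_s)_{22})=\Delta(s)$, we obtain
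$$\mathcal D(s)=c_a\,\Delta(s)^{-1/2}\exp\big(R_a(s)/\Delta(s)\big),\tag{7}$$
where $c_a=\pi_a\det(I+JC)^{-1/2}$ and $R_a=\frac12\det B_s\,(\bar\xi^\top H_s\bar\xi-\nu a^2\det H_s)$. Both $\Delta$ and $R_a$ are polynomials in $(q_1^s,q_2^s)$; for the last term of $R_a$, use $\det B_s\det H_s=\det((I+J)B_s-I)$.

Formula (6) also applies to $F=\rho(\cdot,a)$, because $(H_0)_{22}=\tau^2d^2/(1+\tau^2d^2)\in(0,1)$. Thus the right side of (7) at $s=0$, with the positive square root, equals $\mathbb E[Y\rho\mid A=a]=f$.

**Step 4: Upper bound.** We always have $f_\lambda=O(1/\lambda)$, so assume $s^*<1$. Formula (7) continues $\mathcal D$ to $\operatorname{Re}s>s^*$.

We claim that $|\Delta|$ is bounded below on each strip $x\le\operatorname{Re}s\le2$ with $x>s^*$. Otherwise, choose $x_i+\mathrm it_i$ in the strip along which $\Delta\to0$. Pass to a subsequence on which $x_i$, $q_1^{\mathrm it_i}$ and $q_2^{\mathrm it_i}$ converge. The translates $\Delta(\cdot+\mathrm it_i)$ converge locally uniformly to an entire function that vanishes at $\lim x_i$. This function is not identically zero, since it tends to $(1+\nu J_{22})/\det\Omega>0$ as $s\to+\infty$. Hurwitz's theorem then gives a zero of $\Delta$ to the right of $s^*$, a contradiction.

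Hence $\mathcal D$ is bounded on these strips, locally uniformly in $a$. Termwise integration gives
$$\int_0^\infty\lambda^{s-1}\Big(f_\lambda-\frac{\mathcal D(1)}\lambda\Big)d\lambda=\frac{\pi\,\mathcal D(s)}{\sin\pi s},\qquad1<\operatorname{Re}s<2.\tag{8}$$
Invert this transform on $\operatorname{Re}s=3/2$. Move the contour to $\operatorname{Re}s=x$, where $\max(s^*,-1)<x<1$ and $x\ne0$; the exponential decay of $1/\sin\pi s$ justifies the move. The residue at $1$ cancels the subtracted term. If $x<0$, the residue at $0$ is $f$, by Step 3. In either case $f_\lambda-f=O(\lambda^{-x})$, locally uniformly in $a$.

**Step 5: Lower bound.** Suppose that
$$\int_0^1\lambda^{x-1}|f_\lambda-f|\,d\lambda<\infty.\tag{9}$$
The left side of (8) equals
$$\int_0^1\lambda^{s-1}(f_\lambda-f)\,d\lambda+\frac fs-\frac{\mathcal D(1)}{s-1}+\int_1^\infty\lambda^{s-1}\Big(f_\lambda-\frac{\mathcal D(1)}\lambda\Big)d\lambda,$$
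and the last integral is holomorphic for $\operatorname{Re}s<2$. Multiplying by $\sin\pi s$ shows that $\mathcal D$ extends holomorphically to $\operatorname{Re}s>x$.

By the identity theorem, $\Delta\mathcal D^2=c_a^2\exp(2R_a/\Delta)$ in this half-plane, away from the zeros of $\Delta$. At such a zero, the left side would tend to $0$. This is impossible for the exponential of a meromorphic function, which has either a nonzero limit or an essential singularity. Therefore $s^*\le x$.

Condition (9) holds for every $x$ above the limit superior in the theorem, which proves the lower bound. If the path is bounded in $L_1(A)$, Fubini's theorem gives (9) for each $x>0$ and almost every $a$, so $s^*\le0$. ∎

### 10.2 The Threshold

*Proof of Corollary (5.5).* Let $\gamma\to0$, so that $\tau\to0$. Put
$$G=j+j^2,\quad q=\frac j{1+j},\quad\omega=1+2j,\quad p=\frac{\alpha\chi_0}G,\quad\kappa=\chi_0-Gp^2>0.$$
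The eigenvalues of $J$ satisfy $j_1\to j$ and $j_2\sim\kappa\tau^2$. Work in its eigenbasis. The original second coordinate vector becomes a unit vector $\mathbf n$ with $\mathbf n_1\sim p\tau$ and $\mathbf n_2\to1$, and
$$C_{11}\to1,\qquad C_{12}\sim-d\tau,\qquad C_{22}-1\sim2d(d+p)\tau^2.$$

Replace $q_i^s$ by a free variable $z_i$. Computing $(C^{-1}+J)^{-1}$ by two rank-one updates gives, uniformly for $|z_1|,|z_2|\le1$,
$$B_{11}\to\frac{1+qz_1^2}\omega,\qquad\frac{B_{12}}\tau\to-(1-q)dz_1z_2,$$
$$\frac{B_{22}-1}{\tau^2}\to-2\kappa+z_2^2\big(2dp+(2-q)d^2+\kappa\big).$$
Substitute these into
$$\mathbf n^\top B^{-1}\mathbf n=\frac{\mathbf n_2^2}{B_{22}}+\frac{(\mathbf n_1-\mathbf n_2B_{12}/B_{22})^2}{B_{11}-B_{12}^2/B_{22}}.$$
Then $\tau^{-2}\mathbf n^\top(I+J-B^{-1})\mathbf n$ converges uniformly to
$$M=-(jp^2+\kappa)+\frac{\omega qp^2z_1^2-2(1+q)pdz_1z_2}{1+qz_1^2}+z_2^2\Big(2d^2+2dp+\kappa-d^2\frac{q+z_1^2}{1+qz_1^2}\Big).$$
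Since $\nu\tau^2\to-\delta$, we conclude that $\Delta\to(1+qz_1^2)(1+\delta M)/\omega$ uniformly on the closed bidisc.

Using $|1+qz_1^2|\ge1-q$ and $|q+z_1^2|\le|1+qz_1^2|$, we get
$$|M|\le j(1+\omega)p^2+2\kappa+2(1+\omega)pd+3d^2=2\chi_0+\frac{4\alpha d\chi_0}j+3d^2.$$
Thus $|\delta M|\le\Theta$. If $\Theta<1$, then for small $\tau$ the polynomial $\Delta$ has no zero on the closed bidisc. By compactness it has none on a slightly larger bidisc, so $s^*<0$.

Now let $\Theta>1$. For real $t$,
$$1+\delta M(\mathrm i,-\mathrm it)=1-\delta\big[2Gp^2+\kappa+2\omega pdt+(3d^2+2dp+\kappa)t^2\big].$$
At $t=0$ this is at least $1-2\delta\chi_0>0$, and at $t=1$ it equals $1-\Theta<0$. It therefore has a root $t_0\in(0,1)$.

The purely imaginary solutions of $q_2^s=-\mathrm i$ have spacing $2\pi/\log(1/q_2)\to0$. Since $q_1\to q\in(0,1)$, we can choose such solutions $s_\tau$ with $q_1^{s_\tau}\to\mathrm i$. Then, locally uniformly for $\operatorname{Re}w>0$,
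$$\Delta\Big(s_\tau+\frac w{\log(1/q_2)}\Big)\longrightarrow\frac{1-q}\omega\big(1+\delta M(\mathrm i,-\mathrm ie^{-w})\big).$$
The limit is not identically zero and vanishes at $w=\log(1/t_0)>0$. Hurwitz's theorem gives $s^*>0$ for all small $\tau$. ∎

## 11 PROOF OF THE FINITE-SAMPLE TRANSFER

*Proof of Proposition (5.6).* Consider ridge regression of a square integrable Hilbert-valued response on bounded features, with parameter $\lambda_1=n^{-1/4}$. The empirical covariance and cross-covariance operators have Hilbert–Schmidt error $O_p(n^{-1/2})$. The population ridge operator has Hilbert–Schmidt norm $O(\lambda_1^{-1/2})$. By the resolvent identity, the empirical and population fits differ uniformly by $O_p(n^{-1/2}\lambda_1^{-3/2})=O_p(n^{-1/8})$.

The population fit converges in $L_2$ by universality, and its error is $O(\lambda_1^{1/2})$ if the target lies in the RKHS. Hence $\|\hat\mu-\mu\|_{L_2}$ and $\|\hat\Psi-\Psi\|_{L_2}$ are $o_p(1)$, and are $O_p(n^{-1/8})$ in the well-specified case.

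Cauchy–Schwarz gives $\mathbb E_W\mathbb E_A\|\hat\mu-\mu\|\le\|r\|_2\|\hat\mu-\mu\|_{L_2}$. Condition on the first sample and apply Markov's inequality. Replacing $\hat\mu$ by $\mu$ then changes both second-stage averages by quantities of the orders just obtained. With the true $\mu$, these averages are a bounded sample mean and a bounded U-statistic, each with mean squared error $O(1/n)$. So $\hat\Sigma-\Sigma$ and $\hat{\bar\Phi}-\bar\Phi$ also have those orders.

Finally, for every $\lambda>0$,
$$\|\hat\varphi_\lambda-\varphi_\lambda\|_{\mathcal H}\le\lambda^{-1}\|\hat{\bar\Phi}-\bar\Phi\|+\lambda^{-2}\|\hat\Sigma-\Sigma\|\,\|\bar\Phi\|,$$
$$\|\hat f_\lambda-f^{\rm tr}_\lambda\|_{L_1(A)}\le\sup_a\|\phi_{\mathcal A}(a)\|\Big(\|\hat\varphi_\lambda-\varphi_\lambda\|_{\mathcal H}\|\hat\Psi\|_{L_2}+\lambda^{-1}\|\bar\Phi\|\,\|\hat\Psi-\Psi\|_{L_2}\Big).$$
For $\lambda\le1$, these bounds give the claim. ∎
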